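\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\MS}{\mathtt{MS}}
\newcommand{\Cv}{\mathtt{C}}

\begin{document}
\title{Optimal rates of aggregation for the variance function in regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the aggregation of $M_2$ estimators of the conditional variance from $N$ observations, when the regression function is unknown and $M_1$ estimators of it are available. We determine the minimax remainder of the exact oracle inequality, up to absolute constants, for model selection ($\MS$) and convex ($\Cv$) aggregation. It is the classical aggregation rate for $M_2$ functions plus $\log(M_1)/N+\delta^4$, where $\delta$ is the $L^4$-distance from the regression function to the \emph{convex hull} of its candidates. Convex aggregation of the mean thus costs the variance only the model selection price. The upper bounds hold for every design, with exponential deviations, under a conditional fourth moment. The lower bounds hold for bounded responses and in the Gaussian model. The rate cannot be obtained from the usual plug-in bound of orthogonal statistical learning, whichever estimator of the mean is plugged in.
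\\{\bf Keywords:} Regression, Conditional variance function, Aggregation, Minimax rates
\end{abstract}

\section{Introduction}
The conditional variance enters prediction intervals, measures of volatility and rules for abstaining from a prediction. In practice several estimators of it compete, and one would like to combine them using held-out data. Their errors are hard to assess, because the residuals depend on the unknown mean. We consider a random pair $(X,Y)\in\mathbb{R}^d\times\mathbb{R}$, and write
\[
f^*(x)=\E[Y|X=x],\qquad \sigma^2(x)=\E[(Y-f^*(X))^2|X=x].
\]
A first sample provides candidates $f_1,\dots,f_{M_1}$ for $f^*$ and $g_1,\dots,g_{M_2}$ for $\sigma^2$. From a second sample of size $N$, we want an estimator of $\sigma^2$ whose squared $L^2$-error exceeds that of the best $g_m$ ($\MS$), or of the best convex combination of the $g_m$ ($\Cv$), by as little as possible.

Zaoui~\cite{Zaoui} introduced this problem. Theorem~1 of that paper bounds the excess for a two-step selection procedure by a multiple of
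\begin{equation}\label{eq:zaoui}
\Big\{\min_j\E\|f_j-f^*\|^2\Big\}^{1/(2p)}+\Big(\frac{\log M_1}{N}\Big)^{1/(4p)},
\end{equation}
where $p=1$ for bounded responses and $p=2$ in the Gaussian model. It assumes a gap between the two smallest risks of the $f_j$. Theorem~2 of the same paper gives the same exponents for convex aggregation. We find the optimal remainder in both problems.

\subsection{Related work}
{\bf Conditional variance estimation}: Residual-based estimation is classical~\cite{FY}, and the effect of the mean under smoothness assumptions is studied in~\cite{WBCL}. Bounds for general function classes, which involve the estimation error of the mean, are given in~\cite{Padilla}. For a constant variance in a linear model, Yu and Bien~\cite{YB} showed that the optimal \emph{value} of the lasso criterion is a good estimator under any design. We use a weighted form of this idea.

\medskip\noindent
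{\bf Aggregation methods}: For the regression function, the optimal remainders are~\cite{Tsybakov}
\[
\psi^{\MS}(M)=\frac{\log M}{N},\qquad
\psi^{\Cv}(M)=\begin{cases}M/N&\text{if }M\le\sqrt N,\\ \sqrt{\log(eM/\sqrt N)/N}&\text{if }M>\sqrt N.\end{cases}
\]
The first is attained in deviation by $Q$-aggregation~\cite{LR}, of which our procedure is a version based on pairwise comparisons. We also borrow the entrywise control of a quadratic form on the simplex~\cite{JN}, Maurey's discretization as used in~\cite{Tsybakov}, and truncation at a fixed level in the spirit of~\cite{AC}.

\medskip\noindent
{\bf Learning with a nuisance function}: The best bounds we know for our problem follow from orthogonal statistical learning~\cite{FS}. Let $Y$ be bounded and let $\hat f$ be computed on a separate sample. Corollary~4 of Lan and Syrgkanis~\cite{LS}, applied to the labels $(Y-\hat f(X))^2$, gives an $\MS$ remainder of order
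\begin{equation}\label{eq:plug}
\frac{\log M_2}{N}+\E\|\hat f-f^*\|_4^4 .
\end{equation}
Without an assumption comparing norms, one bounds the last term by a multiple of $\E\|\hat f-f^*\|^2$. An optimal $\MS$ or $\Cv$ aggregate $\hat f$ then contributes, respectively,
\begin{equation}\label{eq:known}
\min_j\|f_j-f^*\|^2+\frac{\log M_1}{N}\qquad\text{or}\qquad \min_{f\in\operatorname{conv}(f_j)}\|f-f^*\|^2+\psi^{\Cv}(M_1).
\end{equation}
This already improves on~\eqref{eq:zaoui}, and it is our point of comparison. For scalar targets, lower bounds with black-box nuisance estimates appear in~\cite{BKW}, and improvements on plug-in by adversarial moment conditions appear in~\cite{GYCF,Gu}. Our criterion~\eqref{eq:Gamma} is of this adversarial type.

\subsection{Main contribution}
For $\mathtt{A}\in\{\MS,\Cv\}$ we prove an oracle inequality with leading constant one and a remainder of order
\begin{equation}\label{eq:new}
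\psi^{\mathtt A}(M_2)+\frac{\log M_1}{N}+\min_{f\in\operatorname{conv}(f_j)}\|f-f^*\|_4^4 .
\end{equation}
The contribution of the mean improves on both terms in~\eqref{eq:known}. The approximation error is that of the whole convex hull, and it enters at the fourth power. The stochastic term is $\log(M_1)/N$, whereas $\psi^{\Cv}(M_1)\ge N^{-1/2}$ once $M_1\ge\sqrt N$.

We prove that each term in~\eqref{eq:new} is necessary, in both noise models of~\cite{Zaoui}. We also show that a finer analysis of the plug-in bound would not give~\eqref{eq:new}. With $f^*$ in the convex hull, the last term of~\eqref{eq:plug} can be as large as $\sqrt{\log(M_1)/N}$ for the least squares aggregate. For $M_1\le N$, its worst case is at least of order $(\log M_1)^2/N$ for every estimator $\hat f$.

\subsection{Outline}
Section~\ref{sec:est} defines the estimators. Section~\ref{sec:main} states the upper and lower bounds, and Section~\ref{sec:plug} treats plug-in procedures. All proofs are in the Appendix.

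\medskip\noindent
{\bf Notations.} We write $[M]=\{1,\dots,M\}$ and $\Lambda^M$ for the simplex of $\mathbb{R}^M$. For $\lambda\in\Lambda^{M_1}$, let $f_\lambda=\sum_j\lambda_jf_j$. Let $\mathcal C$ be the convex hull of the $g_m$. The symbols $P$ and $P_N$ denote integration against the law of $(X,Y)$ and against the empirical measure, with data-dependent functions held fixed. The norm of $L^q(P_X)$ is $\|\cdot\|_q$, with $\|\cdot\|=\|\cdot\|_2$, and $\|w\|_N^2=P_Nw^2$. The positive and negative parts of $w$ are $w_+$ and $w_-$. We set
\[
R(g)=\|g-\sigma^2\|^2,\qquad \delta_q=\min_{\lambda\in\Lambda^{M_1}}\|f_\lambda-f^*\|_q .
\]
Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

\section{Aggregation estimators}\label{sec:est}
We argue conditionally on the first sample, so the candidates are fixed functions, and we assume $M_1,M_2\ge2$. The aggregates are computed from $N$ independent copies of $(X,Y)$, with no further splitting.

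\subsection{Model selection aggregation}
To compare two candidates $g$ and $g'$ we must estimate $P[(g-g')\sigma^2]$. We treat the positive and negative parts of $g-g'$ separately, and refit the mean for each. For a function $u\ge0$ and a parameter $\alpha\ge0$, let
\[
\hat V(u)=\min_{\lambda\in\Lambda^{M_1}}\frac1N\sum_{i=1}^N\frac{u(X_i)}{1+\alpha u(X_i)Y_i^2}\,\big(Y_i-f_\lambda(X_i)\big)^2 .
\]
This estimates $P[u\sigma^2]$. A positive $\alpha$ is needed only for heavy tails. Define the score
\[
\hat S(g,g')=P_N(g^2-g'^2)-2\hat V\big((g-g')_+\big)+2\hat V\big((g-g')_-\big)+\tfrac38\|g-g'\|_N^2 .
\]
Given a finite set $\G$ of functions, let $\hat\theta$ minimize
\begin{equation}\label{eq:Phi}
\Phi(\theta)=\max_{g'\in\G}\sum_{g\in\G}\theta_g\hat S(g,g')-\frac38\sum_{g,g'\in\G}\theta_g\theta_{g'}\|g-g'\|_N^2
\end{equation}
over probability vectors on $\G$, and put $\hat\sigma^2_\G=\sum_g\hat\theta_g\,g$. The $\MS$-estimator is
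\[
\hat\sigma^2_{\MS}=\hat\sigma^2_{\{g_1,\dots,g_{M_2}\}}.
\]
The double sum in~\eqref{eq:Phi} equals $2\sum_g\theta_g\|g\|_N^2-2\|\sum_g\theta_gg\|_N^2$, so $\Phi$ is convex. Computing $\hat\sigma^2_{\MS}$ therefore takes at most $M_2^2$ weighted least squares fits and one more convex quadratic program.

\subsection{Convex aggregation}
Let $\G_k$ be the set of averages of $k$ of the $g_m$, with repetitions allowed. The $\Cv$-estimator is
\begin{equation}\label{eq:k}
\hat\sigma^2_{\Cv}=\hat\sigma^2_{\G_k},\qquad
k=\begin{cases}N&\text{if }M_2\le\sqrt N,\\ \lceil1/\psi^{\Cv}(M_2)\rceil&\text{otherwise.}\end{cases}
\end{equation}
The set $\G_k$ can be exponentially large, so we also give a two-step estimator that needs only convex programs of polynomial size. Let $\tilde\lambda$ minimize over $\Lambda^{M_1}$ the convex function
\begin{equation}\label{eq:Gamma}
\Gamma(\lambda)=\max_{j\in[M_1]}\ \max_{w\in\mathcal C-\mathcal C}\Big\{P_N[w(Y-f_\lambda)f_j]-\tfrac1{10}\|w\|_N^2\Big\},
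\end{equation}
whose inner maxima are concave quadratic programs. Then set
\[
\tilde\sigma^2_{\Cv}\in\argmin_{g\in\mathcal C}P_N\big((Y-f_{\tilde\lambda})^2-g\big)^2 .
\]
The last step is that of~\cite{Zaoui}. The difference is that~\eqref{eq:Gamma} replaces least squares in the choice of $\lambda$.

\section{Main results}\label{sec:main}
\subsection{Assumptions}
We use the following conditions, for some $K>0$.
\begin{assumption}\label{a1}
All candidates satisfy $|f_j|\le K$ and $|g_m|\le K^2$.
\end{assumption}
\begin{assumption}\label{a2}
One of the following holds:
\begin{itemize}
\item[(a)] $\E[\exp(Y^2/K^2)|X]\le2$ a.s., and $\alpha=0$;
\item[(b)] $\E[Y^4|X]\le2K^4$ a.s., and $\alpha=1/(200K^4)$.
\end{itemize}
\end{assumption}
The assumptions of~\cite{Zaoui} imply Assumptions~\ref{a1} and~\ref{a2}(a) for $K$ large enough. In that case the estimators have no tuning parameter. Case~(b) allows heavy tails, provided a valid $K$ is known. Nothing is assumed about the law of $X$.

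\subsection{Upper bound for $\hat\sigma^2_{\MS}$}
\begin{theorem}\label{t1}
Under Assumptions~\ref{a1} and~\ref{a2}, for every $t>0$, with probability at least $1-e^{-t}$,
\[
R(\hat\sigma^2_{\MS})\le\min_{m\in[M_2]}R(g_m)+4\delta_4^4+CK^4\,\frac{\log M_2+\log M_1+t}{N}.
\]
\end{theorem}
The estimator does not depend on $t$. By integration, this bound and those below also hold in expectation with $t$ removed.

Here is the idea of the proof. The criterion defining $\hat V(u)$ is a quadratic form on the simplex, so its random error is at most that of its $M_1^2$ coefficients. The main part of this error is $\|u\|\sqrt{\log(M_1)/N}$, and misspecification of the mean adds at most $\|u\|\delta_4^2$. Both terms carry the factor $\|u\|\le\|g-g'\|$. Mixing $g$ and $g'$ gains a multiple of $\|g-g'\|^2$, which absorbs this factor and leaves only $\log(M_1)/N$ and $\delta_4^4$.

In~\cite{Zaoui} there are $M_2$ variance candidates $\hat\sigma^2_{j,m}$ for each $f_j$. Apply Theorem~\ref{t1} to all $M_1M_2$ of them. Under Assumption~\ref{a2}(a) we have $|f_\lambda-f^*|\le2K$, and so in particular
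\[
\E R(\hat\sigma^2_{\MS})\le\E\min_{j,m}R(\hat\sigma^2_{j,m})+16K^2\min_j\E\|f_j-f^*\|^2+CK^4\,\frac{\log(M_1M_2)}{N},
\]
where the expectations are over both samples. Both exponents in~\eqref{eq:zaoui} become one, the oracle ranges over all pairs, and no gap condition is needed.

\subsection{Upper bounds for $\hat\sigma^2_{\Cv}$ and $\tilde\sigma^2_{\Cv}$}
\begin{theorem}\label{t2}
Let Assumption~\ref{a1} hold, let $t>0$, and put $\rho=\psi^{\Cv}(M_2)+(\log M_1+t)/N$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{a2}, with probability at least $1-e^{-t}$,
\[R(\hat\sigma^2_{\Cv})\le\min_{g\in\mathcal C}R(g)+4\delta_4^4+CK^4\rho .\]
\item[(ii)] Under Assumption~\ref{a2}(a), with probability at least $1-e^{-t}$,
\[R(\tilde\sigma^2_{\Cv})\le\min_{g\in\mathcal C}R(g)+40K^2\delta_2^2+CK^4\rho .\]
\end{itemize}
\end{theorem}
For example, let $X\in[-1,1]^d$ and $f^*(x)=\langle b,x\rangle$ with $\sum_i|b_i|\le1$. Take the signed coordinates as the $f_j$. Then $\delta_2=\delta_4=0$, and the unknown mean costs $\log(2d)/N$, however correlated the covariates are.

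\begin{remark}
The variance candidates in Theorem~2 of~\cite{Zaoui} depend on weights $\hat\lambda$ fitted on the second sample. Theorem~\ref{t2} covers such candidates if $\hat\lambda$ is fitted on one half of that sample and the aggregate on the other. The Lipschitz condition in $\lambda$ assumed in~\cite{Zaoui} is then unnecessary.
\end{remark}

\subsection{Lower bound}
Let $\mathcal P$ be either the set of laws with $|Y|\le1$, or the set of laws under which $Y$ is Gaussian given $X$, with $|f^*|\le1$ and $\sigma^2\le1$. Put $\G^{\MS}=\{g_1,\dots,g_{M_2}\}$ and $\G^{\Cv}=\mathcal C$. The minimax remainder is
\[
\mathcal E^{\mathtt A}_q(\delta)=\sup_{(f_j),(g_m)}\ \inf_{\hat g}\ \sup_{P\in\mathcal P:\ \delta_q\le\delta}\Big\{\E R(\hat g)-\min_{g\in\G^{\mathtt A}}R(g)\Big\}.
\]
The first supremum is over dictionaries of sizes $M_1$ and $M_2$ bounded by $1$. The infimum is over all estimators based on $N$ observations.
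\begin{theorem}\label{t3}
For either choice of $\mathcal P$, for $\mathtt A\in\{\MS,\Cv\}$, and for all $N\ge1$, $M_1,M_2\ge2$, $q\in[1,\infty]$ and $\delta\in[0,1]$,
\[
c\,r\le\mathcal E^{\mathtt A}_q(\delta)\le C\,r,\qquad\text{where}\quad
r=\min\Big\{1,\ \psi^{\mathtt A}(M_2)+\frac{\log M_1}{N}+\delta^{\min(q,4)}\Big\}.
\]
The lower bound remains true if $X$ is uniform on $[0,1]^d$ and the constraint $\delta_q\le\delta$ is strengthened to $\min_j\|f_j-f^*\|_q\le\delta$.
\end{theorem}
The estimators $\hat\sigma^2_{\MS}$ and $\hat\sigma^2_{\Cv}$ attain this rate for all $q$ and $\delta$ at once. The estimator $\tilde\sigma^2_{\Cv}$ attains it for $q=2$, which is the norm used in~\cite{Zaoui}. The theorem also shows that the Gaussian and bounded models have the same rate. Finally, knowing that $f^*$ is one of the $f_j$ gives no better rate than knowing that it lies in their convex hull.

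The proof hides a random mean inside the variance, as in~\cite{WBCL}. For bounded responses we use three-point laws, as in~\cite{AL}. In the Gaussian model, a stopped Brownian motion makes the hiding exact while keeping the mean bounded.

\section{Comparison with plug-in procedures}\label{sec:plug}
The first example concerns the convex procedure of~\cite{Zaoui}. Let $\hat f_{\rm LS}$ minimize $P_N(Y-f)^2$ over the convex hull of the $f_j$, and let $\hat\sigma^2_{\rm LS}$ minimize $P_N((Y-\hat f_{\rm LS})^2-g)^2$ over $g\in\mathcal C$.
\begin{proposition}\label{p1}
For every large $N$ there are a law with $|Y|\le1$ and dictionaries bounded by $1$, with $M_1=N^2+1$ and $M_2=2$, that contain $f^*$ and $\sigma^2$ respectively, and for which
\[
\min\Big\{\E R(\hat\sigma^2_{\rm LS}),\ \E\|\hat f_{\rm LS}-f^*\|_4^4\Big\}\ge c\sqrt{\frac{\log N}{N}} .
\]
\end{proposition}
In this example our three estimators have risk at most $C\log(N)/N$. The second example shows that no choice of $\hat f$ brings~\eqref{eq:plug} down to the optimal rate.
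\begin{proposition}\label{p2}
Let $4\le M_1\le N$, let $X$ be uniform on $[0,1]^d$, and let $Y$ have law $\mathcal N(f^*(X),1)$ given $X$. There are $f_1,\dots,f_{M_1}$ bounded by $1$ such that
\[
\inf_{\hat f}\ \sup_{f^*\in\operatorname{conv}(f_j)}\E\|\hat f-f^*\|_4^4\ge c\,\frac{(\log M_1)^2}{N}.
\]
\end{proposition}
This limits bounds of the form~\eqref{eq:plug}. It does not rule out all two-step estimators, as Theorem~\ref{t2}(ii) shows.

\section{Conclusion}
For both $\MS$ and $\Cv$ aggregation of the variance function, the unknown mean adds a term of order $\log(M_1)/N+\delta_4^4$ to the classical rate, and no estimator does better in the minimax sense. For $\MS$, the rate is attained by convex programs of polynomial size. For $\Cv$, we obtain this only with $\delta_2^2$ in place of $\delta_4^4$. Whether $\delta_4^4$ can be reached in polynomial time for $\Cv$ remains open.

\begin{thebibliography}{99}
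\bibitem{AL} P.M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
\bibitem{AC} J.-Y. Audibert and O. Catoni. Robust linear least squares regression. \emph{Ann. Statist.}, 39, 2011.
\bibitem{BKW} S. Balakrishnan, E.H. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{FY} J. Fan and Q. Yao. Efficient estimation of conditional variance functions in stochastic regression. \emph{Biometrika}, 85, 1998.
\bibitem{FS} D.J. Foster and V. Syrgkanis. Orthogonal statistical learning. \emph{Ann. Statist.}, 51, 2023.
\bibitem{Gu} Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.
\bibitem{GYCF} Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
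\bibitem{JN} A. Juditsky and A. Nemirovski. Functional aggregation for nonparametric regression. \emph{Ann. Statist.}, 28, 2000.
\bibitem{LS} H. Lan and V. Syrgkanis. Causal Q-aggregation for CATE model selection. \emph{AISTATS}, 2024. arXiv:2310.16945.
\bibitem{LR} G. Lecu\'e and P. Rigollet. Optimal learning with Q-aggregation. \emph{Ann. Statist.}, 42, 2014.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Padilla} C.M. Madrid Padilla, O.H. Madrid Padilla, Y.L. Kei, Z. Zhang and Y. Chen. Confidence interval construction and conditional variance estimation with dense ReLU networks. arXiv:2412.20355.
\bibitem{Massart} P. Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.
\bibitem{Tsybakov} A.B. Tsybakov. Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, Springer, 2003.
\bibitem{WBCL} L. Wang, L.D. Brown, T.T. Cai and M. Levine. Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.}, 36, 2008.
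\bibitem{YB} G. Yu and J. Bien. Estimating the error variance in a high-dimensional linear model. \emph{Biometrika}, 106, 2019.
\bibitem{Zaoui} A. Zaoui. Variance function estimation in regression model via aggregation procedures. arXiv:2110.02715, 2021.
\end{thebibliography}

\appendix
\section*{Appendix}
In the proofs of Theorems~\ref{t1} and~\ref{t2} we take $K=1$. The general case follows on dividing $Y$ and the $f_j$ by $K$, and the $g_m$ by $K^2$. Assumption~\ref{a2}(a) then gives $\E[Y^{2i}|X]\le i!$ for all $i\ge1$. In particular, $\E[Y^4|X]\le2$ in both cases. We write
\[
h_{jl}=(Y-f_j)(Y-f_l),\qquad\text{so that}\qquad |h_{jl}|\le2(Y^2+1),\qquad (Y-f_\lambda)^2=\sum_{j,l}\lambda_j\lambda_lh_{jl}.
\]

\section{Proof of Theorem~\ref{t1}}
The theorem is the case $\G=\{g_1,\dots,g_{M_2}\}$ of the following result.
\begin{proposition}\label{p3}
Let $\G\subset\mathcal C$ be finite and let $D=\max\{1,\min(\log|\G|,\dim\operatorname{span}\G)\}$. Under Assumptions~\ref{a1} and~\ref{a2} with $K=1$, with probability at least $1-e^{-t}$,
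\[
R(\hat\sigma^2_\G)\le\min_{g\in\G}R(g)+4\delta_4^4+C\,\frac{D+\log M_1+t}{N}.
\]
\end{proposition}
\begin{proof}
Let $g_*$ minimize $R$ over $\G$. Put $\W=\G-\G$ and $\gamma=1/200$.

\smallskip\noindent
{\bf Step 1.} \emph{Concentration.} We apply Lemma~\ref{l1} to the $M_1^2+2$ maps
\[
\phi(s)=s^2,\qquad \phi(s)=2sg_*+\tfrac{11}8s^2,\qquad \phi_{jl}(s)=\frac{s_+}{1+\alpha s_+Y^2}\,h_{jl},\qquad s\in[-2,2].
\]
The first two are bounded and Lipschitz, with absolute constants. The map $\phi_{jl}$ is Lipschitz with constant $H=2(Y^2+1)$. In case (a), $\E[H^i|X]\le4^i\,i!$. In case (b), $\E[H^2|X]\le24$ and $|\phi_{jl}|\le2/\alpha+4=404$. By a union bound, with probability at least $1-e^{-t}$, all these maps satisfy
\begin{equation}\label{eq:event}
|(P_N-P)\phi(w)|\le\gamma\|w\|^2+\eta\quad\text{for all }w\in\W,\qquad\text{where }\eta=C\,\frac{D+\log M_1+t}{N}.
\end{equation}
We work on this event.

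\smallskip\noindent
{\bf Step 2.} \emph{Control of $\hat V$.} For $u\ge0$ let
\[
V(u)=\min_\lambda P[u(Y-f_\lambda)^2]=P[u\sigma^2]+\min_\lambda P[u(f_\lambda-f^*)^2].
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bias}
0\le V(u)-P[u\sigma^2]\le\|u\|\,\delta_4^2 .
\end{equation}
For $w\in\W$, the effect of the truncation is
\[
|P\phi_{jl}(w)-P[w_+h_{jl}]|\le2\alpha P[w_+^2Y^2(Y^2+1)]\le7\alpha\|w_+\|^2 .
\]
Now $\hat V(w_+)$ and $V(w_+)$ are the minima over the simplex of the quadratic forms with coefficients $P_N\phi_{jl}(w)$ and $P[w_+h_{jl}]$. The numbers $\lambda_j\lambda_l$ are nonnegative and sum to one, so
\begin{equation}\label{eq:V}
|\hat V(w_+)-V(w_+)|\le\gamma\|w\|^2+\eta+7\alpha\|w_+\|^2 .
\end{equation}
The same holds for $w_-$, because $\W=-\W$.

\smallskip\noindent
{\bf Step 3.} \emph{Control of the scores.} Let $g\in\G$ and $w=g-g_*$. We have
\[
g^2-g_*^2+\tfrac38w^2=2wg_*+\tfrac{11}8w^2,\qquad R(g)-R(g_*)=P(g^2-g_*^2)-2P[w\sigma^2].
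\]
By~\eqref{eq:event}, \eqref{eq:bias} and~\eqref{eq:V},
\begin{align}
\hat S(g,g_*)&\ge R(g)-R(g_*)+\big(\tfrac38-5\gamma-14\alpha\big)\|w\|^2-2\|w\|\delta_4^2-5\eta\notag\\
&\ge R(g)-R(g_*)-4\delta_4^4-5\eta,\label{eq:score}
\end{align}
since $\frac38-5\gamma-14\alpha\ge\frac14$.

\smallskip\noindent
{\bf Step 4.} \emph{Mixing.} The matrix $\hat S(g,g')-\frac38\|g-g'\|_N^2$ is antisymmetric. Hence $\Phi(\theta)=\max_{\theta'}\Psi(\theta,\theta')$, where $\theta'$ ranges over probability vectors and $\Psi(\theta,\theta')=\theta^\top\hat S\theta'-\theta^\top\hat S\theta$. On the product of the simplices, $\Psi$ is continuous, convex in $\theta$ and affine in $\theta'$. The minimax theorem yields
\[
\Phi(\hat\theta)=\max_{\theta'}\min_\theta\Psi(\theta,\theta')\le\max_{\theta'}\Psi(\theta',\theta')=0 .
\]
Using~\eqref{eq:event} for $\phi(s)=s^2$, we deduce
\[
\sum_g\hat\theta_g\hat S(g,g_*)\le\frac38\sum_{g,g'}\hat\theta_g\hat\theta_{g'}\|g-g'\|_N^2\le\frac12\sum_{g,g'}\hat\theta_g\hat\theta_{g'}\|g-g'\|^2+\eta .
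\]
Combine this with~\eqref{eq:score} and the identity
\[
R(\hat\sigma^2_\G)=\sum_g\hat\theta_gR(g)-\frac12\sum_{g,g'}\hat\theta_g\hat\theta_{g'}\|g-g'\|^2 .
\]
We obtain $R(\hat\sigma^2_\G)\le R(g_*)+4\delta_4^4+6\eta$.
\end{proof}

\section{Proof of Theorem~\ref{t2}}
Write $\psi=\psi^{\Cv}(M_2)$. Since $R\le6$ on $\mathcal C$, we may assume $\psi\le1$. Let $k$ be as in~\eqref{eq:k}, and let $D$ be the quantity of Proposition~\ref{p3} for $\G_k$. We claim that
\begin{equation}\label{eq:size}
1/k+D/N\le5\psi .
\end{equation}
If $M_2\le\sqrt N$, this follows from $D\le M_2$. Otherwise let $\ell=\log(eM_2/\sqrt N)\in(1,N]$. Then $\sqrt{N/\ell}\le k\le2\sqrt{N/\ell}$ and $k\le M_2$. The claim follows from
\[
\log|\G_k|\le\log\binom{M_2+k-1}{k}\le k\log\frac{2eM_2}{k}\le k\Big(\ell+\log2+\frac12\log\ell\Big)\le4\sqrt{N\ell}.
\]
Given $g=\sum_m\beta_mg_m\in\mathcal C$, let $\mathbf g\in\G_k$ be the average of $k$ independent draws from the dictionary with probabilities $\beta_m$. For every $x$,
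\begin{equation}\label{eq:maurey}
\E\,\mathbf g(x)=g(x),\qquad \operatorname{Var}\mathbf g(x)\le1/k .
\end{equation}

\noindent{\bf Proof of (i).} By~\eqref{eq:maurey}, $\min_{\G_k}R\le\min_{\mathcal C}R+1/k$. Apply Proposition~\ref{p3} and~\eqref{eq:size}.

\smallskip\noindent
{\bf Proof of (ii).} Let $g_*$ minimize $R$ over $\mathcal C$, and let $\lambda^*$ attain $\delta_2$.

\smallskip\noindent
{\bf Step 1.} \emph{Concentration.} Let $\mathcal H$ consist of the functions $(Y-f_l)f_j$ and $h_{jl}-g_*$. They are bounded in absolute value by $3(Y^2+1)$. Apply Lemma~\ref{l1}, with $\W=\G_k-\G_k$ and $\gamma=1/40$, to $\phi(s)=s^2$ and to $\phi(s)=sh$ for $h\in\mathcal H$.

By~\eqref{eq:maurey}, every $w\in\mathcal C-\mathcal C$ is the mean of a random $\mathbf w\in\W$ with $0\le\E\,\mathbf w^2-w^2\le2/k$ pointwise. Average the inequalities of the lemma over $\mathbf w$ and use~\eqref{eq:size}. With probability at least $1-e^{-t}$ we get, for $\eta=C\rho$,
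\begin{equation}\label{eq:event2}
\max\big\{|(P_N-P)w^2|,\ |(P_N-P)[wh]|\big\}\le\tfrac1{40}\|w\|^2+\eta
\end{equation}
for all $w\in\mathcal C-\mathcal C$ and $h\in\mathcal H$. By linearity, this extends to $h=(Y-f_\lambda)f_j$ and $h=(Y-f_\lambda)^2-g_*$, for all $\lambda\in\Lambda^{M_1}$.

\smallskip\noindent
{\bf Step 2.} \emph{The mean.} By~\eqref{eq:event2}, the expression in braces in~\eqref{eq:Gamma} differs from $P[w(f^*-f_\lambda)f_j]-\frac1{10}\|w\|^2$ by at most $\frac1{20}\|w\|^2+2\eta$. Hence
\[
\Gamma(\tilde\lambda)\le\Gamma(\lambda^*)\le\max_w\big\{\delta_2\|w\|-\tfrac1{20}\|w\|^2\big\}+2\eta\le5\delta_2^2+2\eta .
\]
Put $\zeta=f^*-f_{\tilde\lambda}$. Since $\mathcal C-\mathcal C$ is symmetric, it follows that
\[
|P[w\zeta f_j]|\le\tfrac3{20}\|w\|^2+5\delta_2^2+4\eta\qquad\text{for all }w\in\mathcal C-\mathcal C,\ j\in[M_1].
\]
We have $\zeta=(f_{\lambda^*}-f_{\tilde\lambda})+(f^*-f_{\lambda^*})$ and $|\zeta|\le2$. Therefore
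\begin{equation}\label{eq:zeta}
P[w\zeta^2]\le\tfrac3{10}\|w\|^2+10\delta_2^2+8\eta+2\delta_2\|w\|\le\tfrac25\|w\|^2+20\delta_2^2+8\eta .
\end{equation}

\noindent
{\bf Step 3.} \emph{The variance.} Take $w=\tilde\sigma^2_{\Cv}-g_*$. First-order optimality on $\mathcal C$ gives $\|w\|_N^2\le P_N[w((Y-f_{\tilde\lambda})^2-g_*)]$. By~\eqref{eq:event2} and~\eqref{eq:zeta},
\[
\|w\|^2\le P[w(\sigma^2-g_*)]+P[w\zeta^2]+\tfrac1{20}\|w\|^2+2\eta
\le P[w(\sigma^2-g_*)]+\tfrac9{20}\|w\|^2+20\delta_2^2+10\eta .
\]
Thus $R(\tilde\sigma^2_{\Cv})-R(g_*)=\|w\|^2-2P[w(\sigma^2-g_*)]\le40\delta_2^2+20\eta$. \qed

\section{Proof of Theorem~\ref{t3}}
Both classes $\mathcal P$ satisfy the moment condition of Assumption~\ref{a2}(a) with $K=3$. Since $|f_\lambda-f^*|\le2$, we have $\delta_4^4\le8\delta_q^{\min(q,4)}$. Also $R\le4$ on $\mathcal C$. The upper bound therefore follows from Theorems~\ref{t1} and~\ref{t2}(i).

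For the lower bound, it suffices to treat the three terms of $r$ separately, each with its own dictionaries. Let $X$ be uniform on $[0,1]^d$. In the Gaussian case let $Q_{\mu,v}=\mathcal N(\mu,v)$. In the bounded case let $Q_{\mu,v}$ be the law on $\{-1,0,1\}$ that gives mass $(v+\mu^2\pm\mu)/2$ to $\pm1$. For $|\mu|\le1/4$ and $v\in[1/4,3/4]$, each is a probability law with mean $\mu$ and variance $v$. In both cases,
\begin{align}
\mathrm{KL}(Q_{0,v},Q_{0,v'})&\le8(v-v')^2&&\text{for }v,v'\in[1/4,3/4],\label{eq:KL}\\
\int\Big(\frac{dQ_{\mu,v}}{dQ_{0,1/2}}\Big)^2dQ_{0,1/2}&\le2&&\text{for }|\mu|\le1/4,\ v\in[7/16,1/2].\label{eq:chi}
\end{align}
Indeed, in the Gaussian case the divergence is at most $(v-v')^2/(2vv')$, and the integral equals $(4v(1-v))^{-1/2}e^{\mu^2/(1-v)}$. In the bounded case the divergence is at most $(v-v')^2/(v'(1-v'))$, and the density ratio is at most $13/8$.

\smallskip\noindent
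{\bf Step 1.} \emph{The term $\psi^{\mathtt A}(M_2)$.} Take $f^*=0$ and all $f_j=0$. Fix an integer $1\le k\le M_2/2$, and set
\[
L=\lfloor M_2/k\rfloor,\qquad a^2=\min\Big\{\frac1{16},\frac{k^2\log L}{192N}\Big\}.
\]
Let $g_m=1/2+a\xi_m$, where the $\xi_m$ are orthonormal functions with values $\pm1$. For $z\in[L]^k$ put $v_z=k^{-1}\sum_{b=1}^kg_{(b-1)L+z_b}\in\mathcal C$, and let $Y$ have law $Q_{0,v_z(X)}$ given $X$. With $d_H$ the Hamming distance,
\[
\|v_z-v_{z'}\|^2=2a^2d_H(z,z')/k^2 .
\]
By~\eqref{eq:KL}, the divergence between two sample laws is at most $16Na^2/k\le(k/12)\log L$. Lemma~\ref{l2} shows that every estimator has, for some $z$,
\begin{equation}\label{eq:fano}
\E R(\hat g)\ge\frac{ca^2}{k}\ge c\min\Big\{\frac1k,\frac{k\log(eM_2/k)}{N}\Big\}.
\end{equation}
For $\MS$ take $k=1$, so that $v_z$ belongs to the dictionary. For $\Cv$ with $M_2\le\sqrt N$ take $k=\lfloor M_2/2\rfloor$. For $\Cv$ with $M_2>\sqrt N$, let $\ell=\log(eM_2/\sqrt N)$ and take $k=\max\{1,\lfloor\frac12\sqrt{N/\ell}\rfloor\}$; then $k\ge\frac14\sqrt{N/\ell}$ and $\log(eM_2/k)\ge\ell$. In each case the oracle risk is zero and~\eqref{eq:fano} is at least $c\min\{1,\psi^{\mathtt A}(M_2)\}$.

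\smallskip\noindent
{\bf Step 2.} \emph{Hiding a mean in the variance.} Fix $a\in(0,1/4]$, a set $A$ of probability $\pi\in(0,1]$ and an integer $J\ge1$. Let $B$ be a standard Brownian motion, and let $T$ be the minimum of $a^2$ and the exit time of $B$ from $(-a,a)$. By scaling, $\E T=c_0a^2$ for an absolute constant $c_0\in(0,1]$. We have the mixture identity
\begin{equation}\label{eq:mix}
\E\,Q_{B_T,\,1/2-T}=Q_{0,1/2}.
\end{equation}
In the Gaussian case, both sides are the law of $B_{1/2}$, by the strong Markov property. In the bounded case, it follows from $\E B_T=0$ and $\E B_T^2=\E T$.

The law of $X$ given $X\in A$ is atomless. So there are measurable maps $(F_s,T_s)$, $s\in[J]$, on $A$ that are independent copies of $(B_T,T)$ under this law. Extend them by zero outside $A$. Under $P_s$, let $Y$ have law $Q_{F_s(X),1/2-T_s(X)}$ given $X$. Under $P_0$, let it have law $Q_{0,1/2}$. Take
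\[
g_1=1/2,\qquad g_2=\dots=g_{M_2}=1/2-c_0a^2\one_A .
\]
The variance function under $P_s$ is $g_2+e_s$, where $e_s=(c_0a^2-T_s)\one_A$. The $e_s$ are orthogonal in $L^2(P_X)$, and $\|e_s\|^2\le\pi a^4$.

Let $\ell_s=dP_s/dP_0$, which equals one outside $A$. Under $P_0$, $X$ and $Y$ are independent. Given $Y$ and $X\in A$, the $\ell_s$ are thus independent, and they have mean one by~\eqref{eq:mix}. Hence $\E_0\ell_s\ell_{s'}=1$ for $s\ne s'$. By~\eqref{eq:chi}, $\E_0\ell_s^2\le1+\pi$. Define
\[
\mathcal L_s=\prod_{i=1}^N\ell_s(X_i,Y_i),\qquad \bar{\mathcal L}=\frac1J\sum_s\mathcal L_s,\qquad U=\frac1J\sum_s\mathcal L_se_s,\qquad \omega=\frac{e^{N\pi}}{J}.
\]
The $\mathcal L_s$ are uncorrelated under $P_0$, with mean one and second moment at most $e^{N\pi}$. Chebyshev's inequality and the orthogonality of the $e_s$ give
\begin{equation}\label{eq:second}
\mathbb P_0(\bar{\mathcal L}<1/2)\le4\omega,\qquad \E_0\|U\|^2\le\omega\pi a^4 .
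\end{equation}

Let $\Delta$ be the largest expected excess risk of an estimator $\hat g$ over $P_0,\dots,P_J$; we may assume it is finite. Compare $\hat g$ with $g_1$ under $P_0$ and with $g_2$ under $P_s$. Averaging over $s$, we get for either benchmark
\[
2\Delta\ge\E_0\Big[\|\hat g-g_1\|^2+\bar{\mathcal L}\,\|\hat g-g_2\|^2-2\langle\hat g-g_2,U\rangle\Big].
\]
The last term satisfies
\[
2\langle\hat g-g_2,U\rangle\le\tfrac12\|\hat g-g_1\|^2+2\|U\|^2+2\|g_1-g_2\|\,\|U\| .
\]
On the event $\bar{\mathcal L}\ge1/2$, we also have
\[
\tfrac12\|\hat g-g_1\|^2+\bar{\mathcal L}\,\|\hat g-g_2\|^2\ge\tfrac14\|g_1-g_2\|^2=\tfrac14c_0^2\pi a^4 .
\]
With~\eqref{eq:second}, this yields $2\Delta\ge\pi a^4\{c_0^2(1-4\omega)/4-2\omega-2c_0\sqrt\omega\}$. So there is an absolute constant $\omega_0>0$ such that
\begin{equation}\label{eq:hide}
\omega\le\omega_0\quad\Longrightarrow\quad\Delta\ge c_0^2\pi a^4/16 .
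\end{equation}

\noindent
{\bf Step 3.} \emph{The term $\delta^{\min(q,4)}$.} Let $\delta>0$ and take all $f_j=0$. Choose $(a,\pi)=(1/4,\delta^q)$ if $q\le4$, and $(a,\pi)=(\delta/4,1)$ if $q>4$. Then $\|F_s\|_q\le\delta$, so all the laws $P_s$ are admissible, whatever $J$ is. Take $J\ge e^N/\omega_0$ and apply~\eqref{eq:hide}.

\smallskip\noindent
{\bf Step 4.} \emph{The term $\log(M_1)/N$.} Let $J=M_1-1$. If $J<\max\{2,\omega_0^{-2}\}$, the term is at most $C/N$ and Step~1 covers it. Otherwise take $a=1/4$, $\pi=\min\{1,\log(J)/(2N)\}$, and the mean dictionary $0,F_1,\dots,F_J$. It contains the regression function of every $P_s$. Since $\omega\le J^{-1/2}\le\omega_0$, the bound~\eqref{eq:hide} applies. \qed

\section{Proofs of Propositions~\ref{p1} and~\ref{p2}}
\begin{proof}[Proof of Proposition~\ref{p1}]
Let $X$ be uniform on $[0,1]^d$ and let $A$ have probability $\pi=\frac18\sqrt{\log(N)/N}$. Put $Y=0$ on $A$, and let $Y$ be an independent uniform sign outside $A$. Then $f^*=0$ and $\sigma^2=\one_{A^c}$. Let $\xi_1,\dots,\xi_{N^2}$ be functions of $X$ that are independent uniform signs given $X\notin A$. The mean dictionary consists of $0$ and the functions $f_j=\one_A+\xi_j\one_{A^c}$. The variance dictionary is $\{\sigma^2,1\}$.

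Let $\tau$ be the total weight that $\hat f_{\rm LS}$ gives to the nonzero candidates. Then $\hat f_{\rm LS}=\tau$ on $A$. If $A$ contains a design point, then $\hat\sigma^2_{\rm LS}=\tau^2$ on $A$, and both losses in the statement are at least $\pi\tau^4$.

Let $I=\{i:X_i\notin A\}$ and $n=|I|$. The event $1\le N-n\le2N\pi$ has probability tending to one. We condition on such an $I$; by Jensen's inequality it suffices to prove $\E\tau^2\ge c$. The vectors $(Y_i\xi_j(X_i))_{i\in I}$, $j\in[N^2]$, are independent and uniform on $\{-1,1\}^n$. Let $\Sigma_j$ be the sum of the coordinates of the $j$th vector. With $G(f)=\sum_{i=1}^N\{f(X_i)^2-2Y_if(X_i)\}$, we have
\begin{equation}\label{eq:G}
G(\hat f_{\rm LS})\ge-2\tau\max_j|\Sigma_j| .
\end{equation}
Split $[N^2]$ into $N$ blocks of size $N$. In each block select the first index maximizing $\Sigma_j$, and let $\bar f$ be the average of the selected $f_j$. The selected vectors are independent and have exchangeable coordinates. So for $i\in I$, the variable $Y_i\bar f(X_i)$ has mean $\mu=n^{-1}\E\max_{j\le N}\Sigma_j\in[0,1]$ and variance at most $1/N$. Hence
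\[
\E G(\hat f_{\rm LS})\le\E G(\bar f)\le N-n+n(\mu^2+1/N-2\mu)\le2N\pi+1-n\mu .
\]
The moderate deviation estimate for the binomial law gives $\mathbb P(\Sigma_1\ge\sqrt{n\log N})=N^{-1/2+o(1)}$, uniformly over $N/2\le n\le N$. Thus $\max_{j\le N}\Sigma_j\ge\sqrt{n\log N}$ outside an event of probability $o(1/N)$, and $n\mu\ge\frac12\sqrt{N\log N}$ for large $N$. It follows that $\E G(\hat f_{\rm LS})\le-\frac15\sqrt{N\log N}$. Hoeffding's inequality and a union bound give $\E\max_j\Sigma_j^2\le CN\log N$. The Cauchy--Schwarz inequality in~\eqref{eq:G} now gives $\E\tau^2\ge c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}]
Let $k=\lfloor\log_4M_1\rfloor\ge1$. Choose disjoint sets $A_{b,x}$, for $b\in[k]$ and $x\in\{0,1\}^k$, each of probability $k/(18N)$. This is possible because $4^k\le N$. For $u\in\{0,1\}^k$ and $\epsilon\in\{-1,1\}^k$, let
\[
f_{u,\epsilon}=\sum_{b,x}\epsilon_b(-1)^{u\cdot x}\one_{A_{b,x}} .
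\]
These $4^k$ functions, repeated if necessary, form the dictionary. Given $z=(z_1,\dots,z_k)$ with $z_b\in\{0,1\}^k$, put $\epsilon_b(u)=(-1)^{u\cdot z_b}$. By orthogonality of characters,
\[
F_z:=2^{-k}\sum_uf_{u,\epsilon(u)}=\sum_b\one_{A_{b,z_b}} .
\]
Each $F_z$ lies in the convex hull, and
\[
\|F_z-F_{z'}\|_4^4=\|F_z-F_{z'}\|^2=\frac{k\,d_H(z,z')}{9N},
\]
where $d_H$ counts the indices $b$ with $z_b\ne z'_b$. The divergence between two sample laws is $\frac N2\|F_z-F_{z'}\|^2\le k^2/18\le(k/12)\log 2^k$. Lemma~\ref{l2}, with $L=2^k$ and the norm $\|\cdot\|_4$, gives the lower bound $ck^2/N$.
\end{proof}

\section{Technical lemmas}
We use three classical inequalities, valid for $x>0$.
\begin{itemize}
\item \emph{Bernstein's inequality}~\cite[Theorem 2.10]{BLM}. If $P|h|^i\le\frac{i!}2vb^{i-2}$ for all $i\ge2$, then $|(P_N-P)h|\le\sqrt{2vx/N}+bx/N$ with probability at least $1-2e^{-x}$.
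\item \emph{The Talagrand--Bousquet inequality}~\cite[Theorem 12.5]{BLM}. Let $Z=\max_h|(P_N-P)h|$ over a finite class with $|h|\le b$ and $Ph^2\le v$. Then $Z\le2\E Z+C(\sqrt{vx/N}+bx/N)$ with probability at least $1-e^{-x}$.
\item \emph{Contraction}~\cite[Theorem 4.12]{LT}. Let the $\varphi_i$ be $1$-Lipschitz with $\varphi_i(0)=0$, and let the $\epsilon_i$ be independent uniform signs. Then $\E\max_s|\sum_i\epsilon_i\varphi_i(s_i)|\le2\E\max_s|\sum_i\epsilon_is_i|$ over any finite set of vectors $s$.
\end{itemize}

\begin{lemma}\label{l1}
Let $D\ge1$, and let $\W$ be a finite set of functions with values in $[-2,2]$ such that $|\W|\le e^{2D}$ or $\dim\operatorname{span}\W\le D$. Let $\phi(s)=\phi(s,X,Y)$ vanish at $s=0$ and be Lipschitz in $s\in[-2,2]$ with constant $H=H(X,Y)$. Write $\phi(w)=\phi(w(X),X,Y)$. Suppose that, for some $\kappa\ge1$, either
\begin{itemize}
\item[(a)] $\E[H^i|X]\le\kappa^i\,i!$ for all $i\ge2$, or
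\item[(b)] $\E[H^2|X]\le\kappa^2$ and $|\phi|\le\kappa$.
\end{itemize}
Then for all $\gamma,x>0$, with probability at least $1-2e^{-x}$,
\[
|(P_N-P)\phi(w)|\le\gamma\|w\|^2+C(\kappa,\gamma)\,\frac{D+x}{N}\qquad\text{for all }w\in\W .
\]
\end{lemma}
\begin{proof}
In this proof $C$ may depend on $\kappa$. Write $\nu(w)=(P_N-P)\phi(w)$ and $\W_r=\{w\in\W:\|w\|\le r\}$. We first show that for each $r>0$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:local}
\max_{w\in\W_r}|\nu(w)|\le C\Big(r\sqrt{\frac{D+x}N}+\frac{D+x}N\Big).
\end{equation}

\emph{Small cardinality.} In both cases $P|\phi(w)|^i\le i!\,\kappa^i2^{i-2}r^2$ for $w\in\W_r$. If $|\W|\le e^{2D}$, Bernstein's inequality and a union bound give~\eqref{eq:local}.

\emph{Small dimension, case (b).} Let $(b_l)$ be an orthonormal basis of the span of $\W$ in $L^2(P_X)$, and let $H_i=H(X_i,Y_i)$. Symmetrization, contraction and the Cauchy--Schwarz inequality give
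\[
\E\max_{\W_r}|\nu|\le\frac4N\,\E\max_{w\in\W_r}\Big|\sum_i\epsilon_iH_iw(X_i)\Big|\le4r\Big(\frac1N\sum_lP[H^2b_l^2]\Big)^{1/2}\le4\kappa r\sqrt{\frac DN}.
\]
The Talagrand--Bousquet inequality with $v=\kappa^2r^2$ and $b=\kappa$ gives~\eqref{eq:local}.

\emph{Small dimension, case (a).} The set $\W_r$ lies in the unit ball of the norm $\max\{\|w\|/r,\sup|w|/2\}$. By the volume bound, for each $j\ge1$ it has a $2^{-j}$-net $\mathcal T_j\subset\W_r$ in this norm with $|\mathcal T_j|\le(1+2^{j+1})^D\le e^{(j+2)D}$. Put $\mathcal T_0=\{0\}$, and let $w_j$ be a point of $\mathcal T_j$ nearest to $w$. Since $\W$ is finite, $w_j=w$ for large $j$, so $\nu(w)=\sum_{j\ge1}\{\nu(w_j)-\nu(w_{j-1})\}$.

There are at most $e^{2(j+2)D}$ pairs $(w_j,w_{j-1})$. Each is at distance at most $3\cdot2^{-j}$, so
\[
P|\phi(w_j)-\phi(w_{j-1})|^i\le i!\,\kappa^i(6\cdot2^{-j})^{i-2}(3\cdot2^{-j}r)^2 .
\]
Apply Bernstein's inequality at level $x_j=2(j+2)D+j+x\le7j(D+x)$. Outside an event of probability at most $\sum_j2e^{-j-x}\le2e^{-x}$, all pairs satisfy
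\[
|\nu(w_j)-\nu(w_{j-1})|\le C2^{-j}\big(r\sqrt{x_j/N}+x_j/N\big).
\]
Summing over $j$ gives~\eqref{eq:local}.

\emph{Peeling.} Let $\varepsilon=(D+x)/N$. For each integer $l\ge0$, apply~\eqref{eq:local} with $r^2=4^l\varepsilon$ and with $x+l+1$ in place of $x$. The failure probabilities sum to at most $2e^{-x}$. Given $w\in\W$, take the least $l$ with $\|w\|^2\le4^l\varepsilon$. Then $4^l\varepsilon\le4\|w\|^2+\varepsilon$, and
\[
|\nu(w)|\le C\varepsilon\big(2^l\sqrt{l+2}+l+2\big)\le\frac\gamma4\,4^l\varepsilon+C(\kappa,\gamma)\,\varepsilon .
\]
This proves the lemma.
\end{proof}

\begin{lemma}\label{l2}
Let $k\ge1$ and $L\ge2$ be integers. Let $(\mathbb P_z)_{z\in[L]^k}$ be laws with $\mathrm{KL}(\mathbb P_z,\mathbb P_{z'})\le(k/12)\log L$ for all $z,z'$. Let $\vartheta_z$ be points of a normed space with $\|\vartheta_z-\vartheta_{z'}\|\ge2s$ whenever $d_H(z,z')>k/4$. Then every estimator $\hat\vartheta$ satisfies
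\[
\max_z\mathbb P_z\big(\|\hat\vartheta-\vartheta_z\|\ge s\big)\ge\frac1{2e+1}.
\]
\end{lemma}
\begin{proof}
By Chernoff's bound, a Hamming ball of radius $k/4$ contains a fraction at most $e^{-k\iota}$ of $[L]^k$, where $\iota=\mathrm{KL}(\mathrm{Ber}(3/4),\mathrm{Ber}(1/L))$. For $L=2$ we have $\iota>0.13$, and for $L\ge3$ we have $\iota\ge\frac34\log L-0.57$. In both cases $\iota\ge\frac16\log L$. A maximal set with pairwise Hamming distances greater than $k/4$ therefore has $J\ge L^{k/6}>1$ elements. On this set, the events $E_z=\{\|\hat\vartheta-\vartheta_z\|<s\}$ are disjoint. Birg\'e's inequality~\cite[Corollary 2.18]{Massart} states that $J\ge2$ laws and disjoint events satisfy
\[
\min_z\mathbb P_z(E_z)\le\max\Big\{\frac{2e}{2e+1},\ \frac{\max_{z,z'}\mathrm{KL}(\mathbb P_z,\mathbb P_{z'})}{\log J}\Big\}.
\]
The second term is at most $1/2$, which proves the claim.
\end{proof}

\end{document}
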